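# Quasi-Analyticity Decides How Far Scale-Consistent Learning Can Extrapolate

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-consistent learning uses labels for nearly constant coefficients and a self-supervised loss on sub-domains for everything else. For Darcy flow, Li et al. bounded the test error at coefficient frequency $M$ by an unspecified multiple of the loss. We determine, up to powers of $\log M$, how small the loss must be. We work in two dimensions, with fixed contrast, worst-case errors and boundary data of bounded energy. Models are Hölder stable in the boundary data, map zero data to zero, and obey derivative bounds independent of $M$.

The answer changes exactly at the Denjoy–Carleman threshold. In every non-quasi-analytic class, we construct a model that is exact on the training set, has loss $O(M^{-2}\log^{3/2}M)$, and has test error of order one. The exponent $2$ is optimal. In every quasi-analytic class, including the analytic one, any prescribed test accuracy follows from a loss of $(\log M)^{-p}$ for a suitable $p$. A second construction shows that $p<1$ is impossible.

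## 1 Introduction

**Learning across scales.** A solution of a PDE, restricted to a sub-domain and rescaled, solves a PDE of the same family. Li et al. [1] turn this fact into a loss for neural operators. For Darcy flow they prove

$$
\text{test error}\le C(\delta,M)\,\big(\text{training error}+\text{boundary error}+\text{consistency error}\big),
$$

where training coefficients have gradient at most $\delta$ and test coefficients have gradient at most $M$ [1, Theorem B.2].

**The cost of extrapolation.** The value of this guarantee depends on how it deteriorates with $M$. If the loss must be of order $M^{-2}$, each tenfold gain in scale requires a hundredfold gain in accuracy. One might hope that this cost comes from unstable models, and disappears for models that depend smoothly on their inputs.

**Our approach.** We fix a class of models and ask for the smallest loss that a wrong model in the class can have. Our contributions, in the setting of Section 3, are the following.

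- **Smoothness does not help.** We construct uniformly smooth models with zero training error, zero boundary error and consistency error $M^{-2+o(1)}$, whose test error stays bounded below (Theorem 4.1). They also show that the constant of [1] is at least $cM^2/\log M$ in its original normalization.
- **Quasi-analyticity helps exponentially.** Under quasi-analytic derivative bounds, a polylogarithmically small loss controls the error on every test coefficient (Theorem 5.2). The model may be nonlinear in the boundary data, and the medium need not be periodic or random.
- **The threshold is exact.** The first result holds for every weight sequence to which the second does not apply (Theorem 3.1).
- **One logarithm is unavoidable.** An analytic model can have loss $O(1/\log M)$ and test error of order one (Theorem 4.3).

## 2 Related Work

**Consistency and domain decomposition.** The closest result is [1, Theorem B.2], which has no accompanying lower bound. Our Proposition 5.1 is its duality argument with the constant tracked, and we claim no novelty for it. Learned sub-domain solvers inside Schwarz iterations are studied in [2, 3]. Those methods assemble the prediction from local solves, whereas we study a single evaluation of a model that is only approximately consistent.

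**Extrapolation in operator learning.** Adcock, Brugiapaglia and Wang [4] study stable extrapolation from labeled samples, with Darcy flow among their examples. Our polylogarithmic guarantee fails if the consistency loss is dropped (Remark 4.4). Subedi and Tewari [5] prove an impossibility theorem for zero-shot super-resolution. It concerns finer output grids rather than finer media.

**Regularity of operators.** The Darcy solution depends holomorphically on the coefficient [6]. Holomorphic and finitely smooth targets have very different sample complexities [7, 8]. Here the target is fixed and the regularity is that of the model.

**Borrowed ideas.** Sorting errors by their behavior under rescaling is the idea behind relevant and marginal terms in renormalization [9]. We also use a Lindeberg-type replacement argument, and the language of moderate and negligible sequences from Colombeau's theory [10].

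## 3 Scale Consistency and Regularity

### 3.1 Loss and test error

Let $\Omega=[0,1]^2$ and $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. An unmarked norm is that of $L^2(\Omega)$. We write the coefficient as $e^\ell$ and represent Dirichlet data by functions $g\in H^1(\Omega)$. The solution $u=\mathcal G(\ell,g)$ satisfies

$$
-\nabla\cdot(e^\ell\nabla u)=0,\qquad u-g\in H^1_0(\Omega).
$$

For $0<s\le\infty$, put

$$
\mathcal D_s=\{\ell\in C^1(\Omega):\ |\ell|\le1,\ \|\nabla\ell\|_\infty\le s\}.
$$

Fix $0<\delta\le1/3$. For a square $Q=b+\lambda\Omega$, let $T_Qf(x)=f(b+\lambda x)$.

A *model* is a map $\Psi:\mathcal D_\infty\times H^1\to H^1$ that depends on $g$ only through its trace. We define $\mathrm{Loss}_M(\Psi)$ as the least $\varepsilon$ such that, for all $g\in H^1$ and all squares $Q\subset\Omega$,

$$
\|\Psi(\ell,g)-\mathcal G(\ell,g)\|\le\varepsilon\|g\|_{H^1}\qquad(\ell\in\mathcal D_\delta),\tag{1}
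$$

$$
\|\Psi(\ell,g)-g\|_{L^2(\partial\Omega)}\le\varepsilon\|g\|_{H^1}\qquad(\ell\in\mathcal D_M),\tag{2}
$$

$$
\|T_Q\Psi(\ell,g)-\Psi(T_Q\ell,T_Q\Psi(\ell,g))\|\le\varepsilon\|g\|_{H^1}\qquad(\ell\in\mathcal D_M).\tag{3}
$$

The test error is

$$
\mathrm{Err}_M(\Psi)=\sup\{\|\Psi(\ell,g)-\mathcal G(\ell,g)\|:\ \ell\in\mathcal D_M,\ \|g\|_{H^1}\le1\}.
$$

These follow [1, Theorem B.2], with three changes. We bound the gradient of the log-coefficient. We measure data in $H^1$ instead of $L^\infty$. We allow sub-domains of every size instead of the single size $\delta/M$.

### 3.2 Regularity classes

A *weight sequence* $w$ satisfies $1=w_0\le w_1$ and $w_k^2\le w_{k-1}w_{k+1}$. It is therefore nondecreasing, and $w_iw_j\le w_{i+j}$.

**Definition 3.1.** A model belongs to $\mathcal C(w,B)$ if the following hold for all $\ell\in\mathcal D_\infty$ and $\|g\|_{H^1},\|g'\|_{H^1}\le1$.

- **(R1)** $\Psi(\ell,0)=0$.
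- **(R2)** $\Psi$ extends to a smooth $H^1$-valued map near these inputs in $C(\Omega)\times H^1$, and $\|D^k\Psi(\ell,g)\|\le B^{k+1}k!\,w_k$ in operator norm for all $k\ge0$.
- **(R3)** $\|\Psi(\ell,g)-\Psi(\ell,g')\|\le B\|g-g'\|^{1/B}$.

The true operator belongs to every such class once $B$ is large (Appendix A).

We call $w$ *quasi-analytic* if

$$
\sum_{k\ge0}\frac{w_k}{(k+1)w_{k+1}}=\infty .
$$

The analytic sequence $w_k=1$ is quasi-analytic. The Gevrey sequences $(k!)^s$, $s>0$, are not. The sequence $\prod_{j=1}^k\log^s(e+j)$, $s\ge0$, is quasi-analytic exactly when $s\le1$.

We use the **Denjoy–Carleman theorem** [11, Theorems 1.3.5 and 1.3.8]. Consider functions of one variable with $|f^{(k)}|\le C^{k+1}k!\,w_k$ for some $C$. If $w$ is quasi-analytic, any such function on an interval whose derivatives of all orders vanish at a point is zero. Otherwise there is such a function on $\mathbb R$ that is nonnegative, nonzero and compactly supported.

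### 3.3 Main theorem

For a tolerance $\tau$, the smallest loss of a wrong model is

$$
\varepsilon_*(M)=\inf\{\mathrm{Loss}_M(\Psi):\ \Psi\in\mathcal C(w,B),\ \mathrm{Err}_M(\Psi)>\tau\}.
$$

**Theorem 3.1 (Dichotomy).** There is $\tau_0>0$, and for each weight sequence $w$ there is $B_0$, such that the following holds for $B\ge B_0$, $0<\tau<\tau_0$ and all sufficiently large $M$.

1. If $w$ is not quasi-analytic, then
$$cM^{-2}\le\varepsilon_*(M)\le CM^{-2}(\log M)^{3/2}.$$
2. If $w$ is quasi-analytic, then
$$(\log M)^{-p}\le\varepsilon_*(M)\le C(\log M)^{-1}.$$

The positive constants $c,C,p$ depend only on $w,B,\tau,\delta$.

Part 1 follows from Theorem 4.1 and Proposition 5.1. Part 2 follows from Theorems 4.3 and 5.2.

## 4 Models with Small Loss and Large Error

### 4.1 A smooth model with spurious absorption

Suppose $w$ is not quasi-analytic. Integrating a bump function gives a nondecreasing $\sigma$ with

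$$
\sigma=0\text{ on }(-\infty,\tfrac12],\qquad \sigma=1\text{ on }[1,\infty),\qquad|\sigma^{(k)}|\le C^{k+1}k!\,w_k .
$$

Define the kernel layer

$$
V_M(\ell)(x)=\frac1{M^2}\int_{y\in\Omega,\ |x-y|\ge1/(2M)}\frac{\sigma(\ell(x)-\ell(y))}{|x-y|^4}\,dy .
$$

Let $\Psi_M(\ell,g)$ solve $-\nabla\cdot(e^\ell\nabla u)+V_M(\ell)u=0$ with boundary data $g$.

Truncating the kernel makes the layer uniformly smooth. On $\mathcal D_M$ the truncation has no effect, because the numerator already vanishes for $|x-y|\le1/(2M)$. The layer therefore scales exactly as a potential should. Cropping changes it only by discarding the part of the integral outside the sub-domain.

**Theorem 4.1.** Let $w$ be non-quasi-analytic. There is $B_0$ such that, for all large $M$, the model $\Psi_M$ lies in $\mathcal C(w,B_0)$ and has the following properties.

1. It is linear in $g$ and has exact boundary values. It equals $\mathcal G$ whenever $\max\ell-\min\ell\le1/2$, in particular on $\mathcal D_\delta$.
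2. $\mathrm{Loss}_M(\Psi_M)\le CM^{-2}(\log M)^{3/2}$. If $\ell\in\mathcal D_M$ and $|g|\le1$ on $\partial\Omega$, the left side of (3) is at most $CM^{-2}\log M$.
3. For $\ell=\sin(Nx_1)$ with $M/10\le N\le M$, we have $\|\Psi_M(\ell,1)-\mathcal G(\ell,1)\|\ge c$, where $c>0$ is absolute.

This applies directly to the error functionals of [1, Theorem B.2], with $e^{-1}\le a\le e$ and $\delta\le1/9$. The gradients of $a$ and $\log a$ differ by a factor of at most $e$. Taking $\Psi_{eM}$ and $N=M/e$ gives $C(\delta,M)\ge cM^2/\log M$, even among uniformly smooth models.

The model above does not reproduce constants. Requiring it to do so still leaves a polynomial obstruction.

**Proposition 4.2.** Let $w$ be non-quasi-analytic and $B$ large. For all large $M$, some $\Psi\in\mathcal C(w,B)$ has property 1 of Theorem 4.1 and satisfies $\Psi(\ell,1)=1$, $\mathrm{Loss}_M(\Psi)\le C/M$ and $\mathrm{Err}_M(\Psi)\ge c$.

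### 4.2 An analytic model that blurs the medium

For $s\le\rho(x)$, let $A_s\ell(x)$ be the mean of $\ell$ over $x+[-s,s]^2$. Define

$$
S\ell(x)=\frac1{\log M}\int_{\rho(x)/M}^{\rho(x)}A_s\ell(x)\,\frac{ds}s,\qquad\Phi_M(\ell,g)=\mathcal G(S\ell,g).
$$

The blur is spread evenly over the scales, so a change of scale barely alters it.

**Theorem 4.3.** There are absolute constants $B_0,C,c>0$ such that, for all large $M$ and every $w$,

$$
\Phi_M\in\mathcal C(w,B_0),\qquad\mathrm{Loss}_M(\Phi_M)\le C/\log M,\qquad\mathrm{Err}_M(\Phi_M)\ge c.
$$

**Remark 4.4.** Replacing $S\ell(x)$ by $A_{\rho(x)/\sqrt M}\,\ell(x)$ gives an analytic model that satisfies (1) and (2) with $\varepsilon=O(M^{-1/2})$ and has test error at least $c$. Thus the consistency term is essential in Theorem 5.2 below.

## 5 Matching Guarantees

**Proposition 5.1.** If $\|\Psi(\ell,g)\|_{H^1}\le B$ for $\|g\|_{H^1}\le1$, then for $M\ge1$,

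$$
\mathrm{Err}_M(\Psi)\le C(1+B)(M/\delta)^2\,\mathrm{Loss}_M(\Psi).
$$

**Theorem 5.2.** Let $w$ be quasi-analytic. For all $B$ and $\tau>0$ there is $p=p(w,B,\tau,\delta)$ such that, for $M\ge p$ and $\Psi\in\mathcal C(w,B)$,

$$
\mathrm{Loss}_M(\Psi)\le(\log M)^{-p}\quad\Longrightarrow\quad\mathrm{Err}_M(\Psi)\le\tau .
$$

It suffices to impose (1)–(3) for $\|g\|_{H^1}\le1$ and for squares of side at least $1/2$.

**Outline of the proof.** We expand the error in a Taylor series at the constant medium. Consistency makes the Laplacian of each coefficient approximately local, and (R2) bounds each coefficient independently of the frequency of the medium.

A spurious source or drift would grow if we tiled the domain with small copies of a medium. The frequency-independent bound therefore excludes both. The remaining error scales like a conductivity, and it accumulates additively over the $O(\log M)$ dyadic scales.

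So every Taylor coefficient is small. Quasi-analyticity is used once, to pass from the coefficients to the error itself. The model $\Psi_M$ shows that this last step can fail, since all Taylor coefficients of its error are zero.

## 6 Conclusion

For planar Darcy flow, the quadratic cost in the argument of [1] is necessary up to logarithms, even for models with uniformly bounded derivatives of every order. Within the classes of Definition 3.1, the cost becomes polylogarithmic exactly when the bounds are quasi-analytic.

**Limitations and future work.** The exponent $p$ is not explicit and may depend on the tolerance. Whether a sufficiently small multiple of $1/\log M$ suffices is open. Errors are suprema rather than sample averages, and the contrast is fixed. The constant $B$ must stay bounded as $M$ grows, which analytic activations alone do not ensure. Our examples show what the loss can certify; we do not claim that training converges to them.

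## Appendix A. Elliptic Estimates

Here $\ell,\ell'$ are measurable with $|\ell|,|\ell'|\le1$. Let $\Gamma_\ell f\in H^1_0$ solve $-\nabla\cdot(e^\ell\nabla z)=f$, and let $\mathcal H=\mathcal G(0,\cdot)$ be harmonic extension. We use the weak maximum principle and four standard estimates.

- **Meyers** [12]. For some $q_0>2$, $\|\nabla\Gamma_\ell f\|_{L^{q_0}}\le C\|f\|$. We define $r<\infty$ by $1/r=1/2-1/q_0$.
- **De Giorgi–Nash** [13, Theorem 8.24]. For some $\alpha>0$, and bounded $f$, the function $z=\Gamma_\ell f$ is continuous and
$$|z(x)|\le C(\rho(x)/s)^\alpha\big(\|z\|_\infty+s^2\|f\|_\infty\big)\qquad(s\ge\rho(x)).$$
- **Hardy.** $\|z/\rho\|\le C\|\nabla z\|$ for $z\in H^1_0$.
- **Trudinger** [13, §7.8]. $\|u\|_{L^q}\le C\sqrt q\,\|u\|_{H^1}$ for $q\ge2$.

On the square, the first two follow from their interior versions by odd reflection.

**Lemma A.1.** Let $W_s=s^{-2}\mathbf 1_{\{\rho\le s\}}$. With absolute constants,

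1. $\|\mathcal G(\ell,g)-\mathcal G(\ell',g)\|\le C\|\ell-\ell'\|_{L^r}\|\nabla g\|$;
2. $\|\mathcal G(\ell,g)\|\le C\|g\|^{1/r}$ if $\|g\|_{H^1}\le2$;
3. $\|\Gamma_\ell W_s\|_\infty\le C$ and $\|\Gamma_\ell(W_sg)\|\le C\|g\|_{H^1}$.

*Proof.* (1) Put $u=\mathcal G(\ell,g)$, $v=\mathcal G(\ell',g)-u$ and $z=\Gamma_{\ell'}v$. The weak formulations give $\|v\|^2=\int(e^\ell-e^{\ell'})\nabla u\cdot\nabla z$. Apply Hölder's inequality and Meyers' estimate.

(2) Put $s=\|g\|$ and $g_1=(1-\rho/s)_+g$. Then $g_1$ has the trace of $g$, is supported in a set of area at most $4s$, and satisfies $\|\nabla g_1\|\le3$. For $v=\mathcal G(\ell,g)$ and $z=\Gamma_\ell v$,

$$
\int v(v-g_1)=-\int e^\ell\nabla z\cdot\nabla g_1\le Cs^{1/r}\|v\|.
$$

Hence $\|v\|\le s+Cs^{1/r}$.

(3) The function $y=\Gamma_\ell W_s\ge0$ attains its maximum in $\{\rho\le s\}$. The De Giorgi–Nash estimate at scale $Ks$ gives $\|y\|_\infty\le CK^{-\alpha}(\|y\|_\infty+K^2)$. A large absolute $K$ yields $\|y\|_\infty\le C$.

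Now take $f$ bounded, $g$ smooth and $z=\Gamma_\ell f$. Testing the equation of $y$ with $yz^2$ gives

$$
\int e^\ell z^2|\nabla y|^2+2\int e^\ell yz\,\nabla y\cdot\nabla z=\int W_syz^2\le C\|\nabla z\|^2
$$

by Hardy's inequality. Thus $\|z\nabla y\|\le C\|f\|$. Testing the equation of $y$ with $gz$, and that of $z$ with $gy$, gives

$$
\int f\,\Gamma_\ell(W_sg)=\int W_sgz=\int e^\ell(z\nabla y-y\nabla z)\cdot\nabla g+\int fgy\le C\|f\|\|g\|_{H^1}.
$$

Density finishes the proof. ∎

**Analyticity.** Let $\mathcal G(\ell,V,g)$ solve $-\nabla\cdot(e^\ell\nabla u)+Vu=0$ with data $g$, where $0\le V\le4\pi$. The form stays uniformly coercive under small complex $L^\infty$ perturbations of $\ell$ and $V$. The Lax–Milgram theorem and Cauchy's estimates therefore give

$$
\|D^k\mathcal G(\ell,V,g)\|\le C^{k+1}k!\qquad(\|g\|_{H^1}\le1).\tag{4}
$$

Together with Lemma A.1(2), this shows that the Darcy operator lies in $\mathcal C(w,B)$ for large $B$.

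## Appendix B. Proofs of Theorem 4.1 and Proposition 4.2

### B.1 Proof of Theorem 4.1

**Regularity.** The truncated kernel, including the factor $M^{-2}$, has mass at most $4\pi$. Hence $0\le V_M\le4\pi$ and $\|D^kV_M\|\le4\pi\,2^k\|\sigma^{(k)}\|_\infty$.

Write $\Psi_M=\mathcal G\circ\Theta$ with $\Theta(\ell,g)=(\ell,V_M(\ell),g)$. For $k\ge1$, Faà di Bruno's formula gives

$$
\frac{\|D^k\Psi_M\|}{k!}\le\sum_{j=1}^k\ \sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}\frac{\|D^j\mathcal G\|}{j!}\prod_{i=1}^j\frac{\|D^{k_i}\Theta\|}{k_i!}.
$$

There are $2^{k-1}$ terms, and $\prod w_{k_i}\le w_k$. With (4), this proves (R2).

Comparison gives $|\Psi_M(\ell,g)|\le\mathcal G(\ell,|g|)$, so linearity and Lemma A.1(2) give (R3). Condition (R1) and property 1 follow from the definition.

**Consistency.** Fix $\ell\in\mathcal D_M$ and $Q=b+\lambda\Omega\subset\Omega$. Put $u=\Psi_M(\ell,g)$ and $U=T_Qu$. Then $U$ solves the equation with log-coefficient $T_Q\ell$ and potential $V'=\lambda^2T_QV_M(\ell)$. The truncation is inactive, so a change of variables gives

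$$
V'(x)=\frac1{M^2}\int_{(\Omega-b)/\lambda}\frac{\sigma(\ell(b+\lambda x)-\ell(b+\lambda y))}{|x-y|^4}\,dy .
$$

The potential $V''=V_M(T_Q\ell)$ is the same integral over the smaller set $\Omega$. Therefore

$$
0\le V'-V''\le4\pi\min\{\lambda^2,(M\rho)^{-2}\}\le\frac C{M^2}\sum_sW_s ,
$$

where $s$ runs over the $O(\log M)$ numbers $2^i/M\le1$, $i\ge0$.

The defect $d=\Psi_M(T_Q\ell,U)-U\in H^1_0$ solves

$$
-\nabla\cdot(e^{T_Q\ell}\nabla d)+V''d=(V'-V'')U .
$$

By comparison, $|d|\le\Gamma_{T_Q\ell}\big((V'-V'')|U|\big)$. Lemma A.1(3) yields

$$
\|d\|\le CM^{-2}\log M\,\min\{\|U\|_\infty,\|U\|_{H^1}\}.
$$

If $|g|\le1$ on $\partial\Omega$, then $|U|\le1$, which proves the second claim of property 2.

For general $g$ we have $\|u\|_{H^1}\le C\|g\|_{H^1}$ and $\|\nabla U\|\le\|\nabla u\|$. If $\lambda\ge M^{-2}$, Trudinger's inequality with $q=\log M$ gives

$$
\|U\|\le\lambda^{-2/q}\|u\|_{L^q}\le C\sqrt{\log M}\,\|u\|_{H^1}.
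$$

If $\lambda<M^{-2}$, we use instead $\|d\|\le C\lambda^2\|U\|\le C\lambda\|u\|$. This proves property 2.

**Test error.** Let $\ell=\sin(Nx_1)$ and $V=V_M(\ell)$. Take $x\in[\frac14,\frac34]^2$ with $\ell(x)\ge\frac12$. The points $y$ within distance $10/N$ of $x$ with $\ell(y)\le-\frac12$ have area at least $cN^{-2}$. Hence $V(x)\ge cN^2/M^2\ge c'$.

Such $x$ occupy an area bounded below. So $\int V\chi\ge c$ for a fixed nonnegative test function $\chi$ equal to $1$ on $[\frac14,\frac34]^2$.

Let $\mathcal E(v,\chi)=\int(e^\ell\nabla v\cdot\nabla\chi+Vv\chi)$. The error $v=1-\Psi_M(\ell,1)\in H^1_0$ satisfies $\mathcal E(v,f)=\int Vf$ for all $f\in H^1_0$. By Cauchy–Schwarz,

$$
c^2\le\mathcal E(v,\chi)^2\le C\,\mathcal E(v,v)=C\int Vv\le C'\|v\|.\qquad∎
$$

### B.2 Proof of Proposition 4.2

Let $\Psi(\ell,g)$ solve $-\nabla\cdot(e^\ell\nabla u)+\beta\,\partial_1u=0$ with data $g$, where

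$$
\beta(\ell)(x)=\frac1{20M}\int_{y\in\Omega,\ |x-y|\ge1/(2M)}\frac{\sigma(\ell(x)-\ell(y))}{|x-y|^3}\,dy\ \in[0,\pi/5].
$$

The form is coercive because $\|v\|\le\|\nabla v\|/(\pi\sqrt2)$ on $H^1_0$. Property 1, (R1) and (R2) follow as before, and constants are solutions.

For (R3), put $u=\mathcal G(\ell,g)$. The difference $\Psi(\ell,g)-u$ solves the new equation with source $-\beta\partial_1u$. Hardy's inequality bounds its $H^1$ norm by $C\|\rho\nabla u\|$. Testing the equation of $u$ with $\rho^2u$ bounds this by $C\|u\|$. Now apply Lemma A.1(2).

On a sub-domain, the rescaled drift $\lambda T_Q\beta(\ell)$ and the drift $\beta(T_Q\ell)$ differ by at most $C/(M\rho)$, by the same change of variables as above. The defect has source equal to this difference times $\partial_1U$, where $U=T_Q\Psi(\ell,g)$. Hardy's inequality gives $\|\nabla d\|\le CM^{-1}\|\nabla U\|\le CM^{-1}\|g\|_{H^1}$.

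Finally take $\ell=\sin(Mx_2)$ and $g=x_1/2$, so that $\mathcal G(\ell,g)=g$. As before, $\int\beta\chi\ge c$. The error $v$ solves the new equation with source $-\beta/2$. Testing with $\chi$ gives $\|\nabla v\|\ge c$, and testing with $v$ gives $\|\nabla v\|^2\le C\|v\|$. ∎

## Appendix C. Proof of Theorem 4.3

Put $L=\log M$. The map $S$ is a linear contraction in the supremum norm. So (4) and Lemma A.1(2) give $\Phi_M\in\mathcal C(w,B_0)$. The boundary values are exact.

**Training error.** On $\mathcal D_\delta$ we have $|A_s\ell-\ell|\le2\delta s$, hence $|S\ell-\ell|\le\delta/L$. Lemma A.1(1) gives (1) with $\varepsilon=C/L$.

**Consistency.** Let $Q=b+\lambda\Omega$ have distance $\lambda\kappa$ from $\partial\Omega$. Both $T_QS\ell(x)$ and $ST_Q\ell(x)$ average $A_s\ell(b+\lambda x)$ over an interval of length $L$ in $\log s$. The upper endpoints in $s$ are $\rho(b+\lambda x)$ and $\lambda\rho(x)$, and

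$$
\lambda\rho(x)\le\rho(b+\lambda x)\le\lambda(1+\kappa).
$$

Therefore

$$
|T_QS\ell-ST_Q\ell|\le\frac2L\log\frac{1+\kappa}{\rho}.
$$

Let $u=\Phi_M(\ell,g)$, so that $T_Qu=\mathcal G(T_QS\ell,T_Qu)$. Since $\log\rho\in L^r$, Lemma A.1(1) bounds the left side of (3) by

$$
CL^{-1}\big(1+\log(1+\kappa)\big)\|\nabla u\|_{L^2(Q)} .
$$

The logarithm is absorbed by Widman's hole-filling argument. Let $I(s)$ be the integral of $|\nabla u|^2$ over the disc of radius $s$ centered at the center of $Q$. While the disc of radius $2s$ lies in $\Omega$, the Caccioppoli and Poincaré inequalities on the annulus give $I(s)\le C(I(2s)-I(s))$. Iteration yields

$$
\|\nabla u\|_{L^2(Q)}\le C(1+\kappa)^{-\gamma}\|\nabla u\|
$$

for some $\gamma>0$. Thus $\mathrm{Loss}_M(\Phi_M)\le C/L$.

**Test error.** Take $\ell=\sin(Mx_1)$. Then $|A_s\ell|\le\min\{1,1/(Ms)\}$, so $|S\ell|\le(1+\log(1/\rho))/L$. By Lemma A.1(1), $\Phi_M(\ell,g)-\mathcal Hg\to0$ in $L^2$, uniformly for $g$ bounded in $H^1$.

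The function

$$
u_M(x)=2\int_0^{x_1}e^{-\sin Ms}\int_0^se^{\sin Mt}\,dt\,ds-x_2^2
$$

solves the Darcy equation for $\ell$ and is bounded in $C^1$. It converges uniformly to $u_\infty=m^2x_1^2-x_2^2$, where $m>1$ is the common mean of $e^{\sin}$ and $e^{-\sin}$. By the maximum principle, $\mathcal Hu_M\to\mathcal Hu_\infty$. Hence

$$
\|\mathcal G(\ell,u_M)-\Phi_M(\ell,u_M)\|\to\|u_\infty-\mathcal Hu_\infty\|.
$$

The limit is positive because $u_\infty$ is not harmonic. Dividing $u_M$ by a constant finishes the proof. ∎

For Remark 4.4, the single average differs from $\ell\in\mathcal D_\delta$ by at most $\delta/\sqrt M$. For $\ell=\sin(Mx_1)$ its modulus is at most $\min\{1,1/(\rho\sqrt M)\}$, which tends to zero in $L^r$. The training and test arguments then apply unchanged.

## Appendix D. Proof of Proposition 5.1

Put $\lambda=\delta/M$ and $\varepsilon=\mathrm{Loss}_M(\Psi)$. Let $u=\Psi(\ell,g)$ with $\ell\in\mathcal D_M$ and $\|g\|_{H^1}\le1$.

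Take a standard smooth partition of unity $\chi_j$ of $\mathbb R^2$, subordinate to open squares of side $\lambda$. The intersection of each such square with $\Omega$ lies in a square $Q_j\subset\Omega$ of side $\lambda$, and the $Q_j$ have bounded overlap. Let $u_j$ be the exact solution on $Q_j$ with boundary values $u$. Since $T_{Q_j}\ell\in\mathcal D_\delta$, conditions (1) and (3) give

$$
\sum_j\|u-u_j\|^2_{L^2(Q_j)}\le\sum_j\lambda^2\varepsilon^2\big(1+\|T_{Q_j}u\|_{H^1}\big)^2\le C(1+B)^2\varepsilon^2 .
$$

Let $v=u-\mathcal G(\ell,u)$ and $z=\Gamma_\ell v$. Both $\chi_jz$ and $u-u_j$ lie in $H^1_0(Q_j)$, so

$$
\|v\|^2=\int e^\ell\nabla u\cdot\nabla z=-\sum_j\int_{Q_j}(u-u_j)\,\nabla\cdot\big(e^\ell\nabla(\chi_jz)\big).
$$

As $|\nabla\ell|\le1/\lambda$, the divergence is at most $C\lambda^{-2}(|v|+|\nabla z|+|z|)$ in modulus. Thus $\|v\|\le C(1+B)\lambda^{-2}\varepsilon$.

It remains to bound $y=\mathcal G(\ell,u-g)$. For $z=\Gamma_\ell y$, regularity of the Laplacian on the square gives $\|z\|_{H^2}\le C\|\Delta z\|\le CM\|y\|$. By Green's formula and (2),

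$$
\|y\|^2=-\int_{\partial\Omega}e^\ell(u-g)\,\partial_nz\le CM\varepsilon\|y\|.\qquad∎
$$

## Appendix E. Proof of Theorem 5.2

### E.1 Conventions

Suppose the theorem fails. Then for each integer $\nu\ge3$ there are $M_\nu\ge\nu$ and $\Psi_\nu\in\mathcal C(w,B)$ with test error above $\tau$, satisfying (1)–(3) with $\varepsilon=(\log M_\nu)^{-\nu}$. We use these conditions only for $\|g\|_{H^1}\le1$ and squares of side at least $1/2$.

All objects below may depend on $\nu$. We suppress this index and put $L=\log M\to\infty$.

A quantity is *bounded* if it is $O(1)$, *moderate* if it is $O(L^q)$ for some fixed $q$, and *negligible* if it is $O(L^{-q})$ for every fixed $q$. We write $X\approx Y$ when $X-Y$ is negligible; for functions this refers to the $L^2$ norm. The letter $\eta$ denotes a negligible quantity. Data $g$ are called bounded when $\|g\|_{H^1}$ is bounded.

A $C^1$ function $\ell$ is *admissible* if $|\ell|\le1$ and $\|\nabla\ell\|_\infty/M$ is moderate.

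If a quantity is negligible for every sequence of choices obeying given bounds, then its supremum over those choices is negligible. To see this, choose a near-maximizer for each $\nu$. In particular, we may sum moderately many such errors.

### E.2 Taylor coefficients of the error

Let $E=\Psi-\mathcal G$ and

$$
E_n(\ell,g)=\frac1{n!}D^nE(0,0)[(\ell,g),\dots,(\ell,g)].
$$

By (R2) and (4), for each fixed $n$ this is a polynomial map $C(\Omega)\times H^1\to H^1$ of bounded norm. For $\ell\in\mathcal D_\infty$, bounded $g$ and $t=L^{-p}$ with $p>0$,

$$
E(t\ell,tg)=\sum_{k\le n}t^kE_k(\ell,g)+O(t^{n+1})\quad\text{in }H^1 .\tag{5}
$$

If $\|\nabla\ell\|_\infty$ is moderate, then $t\ell\in\mathcal D_\delta$ for large $p$. By (1), (5) and induction on $n$, we get $\|E_n(\ell,g)\|\le Ct+\eta$. Since $p$ can be arbitrarily large,

$$
E_n(\ell,g)\approx0\qquad\text{if }\|\nabla\ell\|_\infty\text{ is moderate}.\tag{6}
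$$

If $\ell$ is admissible, then $t\ell\in\mathcal D_M$ for large $p$. The same argument with (2) gives

$$
\|E_n(\ell,g)\|_{L^2(\partial\Omega)}\approx0\qquad\text{if }\ell\text{ is admissible}.\tag{7}
$$

The main step is the following lemma, proved in Section E.3.

**Lemma E.1.** Fix $m\ge1$. For $\ell\in\mathcal D_\infty$, let $F(\ell;v)\in L^2(\Omega)$ be $m$-linear in a tuple $v=(v_1,\dots,v_m)$ of harmonic $H^1$ functions. Assume:

- **(a)** $\|F(\ell;v)\|\le C\prod\|v_i\|_{H^1}$ for all $\ell\in\mathcal D_\infty$;
- **(b)** $F(\ell;v)\approx0$ if $\|\nabla\ell\|_\infty$ is moderate and $v$ is bounded;
- **(c)** $(I-\mathcal H)T_QF(\ell;v)\approx F(T_Q\ell;T_Qv)$ if $\ell$ is admissible, $v$ is bounded and $Q\subset\Omega$ has side at least $1/2$.

Let $\ell$ be admissible and $v$ bounded. Let $\varphi$ be a test function for which $\|\varphi\|_{C^3}$ and $1/\operatorname{dist}(\operatorname{supp}\varphi,\partial\Omega)$ are moderate. Then $\int F(\ell;v)\Delta\varphi\approx0$.

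**Lemma E.2.** For every fixed $n$, admissible $\ell$ and bounded $g$, we have $E_n(\ell,g)\approx0$.

*Proof.* By (R1), $E_0=0$ and $E_1(\ell,g)=E_1(0,g)$. So (6) settles $n\le1$. Let $n\ge2$ and assume the claim for lower orders.

*Consistency at order $n$.* Let $t=L^{-p}$ with $p$ large, and put

$$
u=\Psi(t\ell,tg),\qquad u^*=\mathcal G(t\ell,tg),\qquad u'=u-\sum_{k<n}t^kE_k(\ell,g).
$$

All three are $O(t)$ in $H^1$, and $u'\approx u$ by induction. In $H^1$ we also have

$$
u'=u^*+t^nE_n(\ell,g)+O(t^{n+1}),\qquad u^*=t\mathcal Hg+O(t^2).
$$

Let $T=T_Q$ for a square of side at least $1/2$. Conditions (3) and (R3) give $Tu'\approx\Psi(tT\ell,Tu')$. Subtract $\mathcal G(tT\ell,Tu')$ from both sides. Since $Tu^*$ is an exact solution, the result is

$$
\big(I-\mathcal G(tT\ell,\cdot)\big)T(u'-u^*)\approx E(tT\ell,Tu').
$$

We have $\mathcal G(tT\ell,\cdot)=\mathcal H+O(t)$ as operators on $H^1$. So the left side is $t^n(I-\mathcal H)TE_n(\ell,g)+O(t^{n+1})$.

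On the right, $Tu'=tg'$ with $g'=T\mathcal Hg+O(t)$ in $H^1$. By (5) and induction, the right side is $t^nE_n(T\ell,T\mathcal Hg)+O(t^{n+1})$ up to a negligible error. Divide by $t^n$. As $p$ is arbitrary,

$$
(I-\mathcal H)TE_n(\ell,g)\approx E_n(T\ell,T\mathcal Hg).\tag{8}
$$

*Application of Lemma E.1.* Only the trace of $g$ matters, so we may take $g$ harmonic. Write $E_n(\ell,g)=\sum_{m=1}^nF_m(\ell;g,\dots,g)$ with $F_m$ symmetric and $m$-linear. By interpolation and polarization, $F_m(\ell;v)$ is a fixed linear combination of values of $E_n(\ell,\cdot)$ at fixed linear combinations of the $v_i$. It therefore satisfies (a), and inherits (b) and (c) from (6) and (8).

Hence $y=E_n(\ell,g)$ satisfies $\int y\Delta\varphi\approx0$ for all $\varphi$ as in Lemma E.1.

*Recovery of the norm.* The function $y$ is bounded in $H^1$, and $z=\Gamma_0y$ is bounded in $H^2$. Green's formula and (7) give $\|y\|^2\approx\int\nabla y\cdot\nabla z$.

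Let $s=L^{-p}$. Take a standard cutoff $\zeta$ equal to $0$ on $\{\rho\le2s\}$ and $1$ on $\{\rho\ge3s\}$. The Poincaré and trace inequalities in the boundary strips give

$$
\|\nabla(z-\zeta z)\|\le C\|\nabla z\|_{L^2(\rho\le3s)}\le Cs^{1/2}.
$$

Mollify $\zeta z$ at scale $s^3$ to obtain $\varphi$. Since $\|\zeta z\|_{H^2}\le Cs^{-2}$, this costs $O(s)$ in $H^1$. Lemma E.1 applies to $\varphi$, so $\|y\|^2\le Cs^{1/2}+\eta$. As $p$ is arbitrary, $y\approx0$. ∎

**Completion of the proof of Theorem 5.2.** Choose $\ell\in\mathcal D_M$, $\|g\|_{H^1}\le1$ and a unit vector $y\in L^2$ with $\langle E(\ell,g),y\rangle>\tau$. Put

$$
f_\nu(t)=\langle E(t\ell,tg),y\rangle\qquad(0\le t\le1).
$$

Then $|f_\nu^{(k)}|\le C^{k+1}k!\,w_k$ uniformly in $\nu$. By Arzelà–Ascoli, a subsequence converges in $C^\infty[0,1]$ to a function $f$ with the same bounds and $f(1)\ge\tau$.

Lemma E.2 gives $f^{(n)}(0)=0$ for all $n\ge0$. The Denjoy–Carleman theorem forces $f=0$, a contradiction. ∎

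### E.3 Proof of Lemma E.1

Throughout, coefficients are admissible, and all squares have bounded side with moderate reciprocal. Write $Q(z,h)=z+[-h,h]^2$ and $f^{z,h}(x)=f(z+hx)$.

**Step 1: locality.** Let $Q\subset\mathbb R^2$ be a square. A *probe* on $Q$ is a tuple $f=(\varphi,v)$, where $\varphi$ is a test function in the interior of $Q$ with moderate $C^3$ norm, and the $v_i$ are harmonic with moderate $H^1(Q)$ norms. Define

$$
R_Q(\ell;f)=\int_\Omega F(T_Q\ell;T_Qv)\,\Delta(T_Q\varphi).
$$

This is unchanged when the square and all the functions are translated or dilated together. It has three properties.

**(L1)** If $Q'\subset Q$ and $\varphi$ is supported in the interior of $Q'$, then $R_Q(\ell;f)\approx R_{Q'}(\ell;f)$.

For a side ratio of at least $1/2$, pair (c) with the Laplacian of the rescaled test function. The harmonic term vanishes, and in two dimensions the change of variables produces no factor. Multilinearity extends (c) to moderate $v$. The general case follows along a chain of $O(\log L)$ nested squares.

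**(L2)** $R_Q(\ell;f)\approx0$ if $\|\nabla\ell\|_\infty$ is moderate. This is (b).

**(L3)** Take moderately many uniformly admissible coefficients $\ell_i$ with signs $\pm$, and let $1/h$ be moderate. Suppose that on each sub-square of side $h$, the nonzero restrictions of the $\ell_i$ can be matched in equal pairs of opposite sign. Then $\sum_i\pm R_Q(\ell_i;f)\approx0$.

To see this, split $\varphi$ by a partition of unity at scale $h$, and apply (L1) and (L2) to each piece.

**Step 2: atoms and moments.** An *atom* is a function $\ell\in C^1(\mathbb R^2)$ with $|\ell|\le1$ and support in $Q(0,1)$. Fix a smooth $\psi$ equal to $1$ on $Q(0,2)$ and supported in $Q(0,3)$. For a tuple $f=(\varphi,v)$ on $Q(0,4)$, with no support condition on $\varphi$, put

$$
J(\ell;f)=R_{Q(0,4)}(\ell;\psi\varphi,v).
$$

By (a), every atom satisfies

$$
|J(\ell;f)|\le C\prod_i\|f_i\|_{C^2(Q(0,4))},\tag{9}
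$$

regardless of its gradient.

If $\ell$ is supported in $Q(z,h)$ and $Q(z,4h)\subset Q$, then

$$
R_Q(\ell;f)\approx J(\ell^{z,h};f^{z,h}).\tag{10}
$$

Indeed, split $\varphi$ using $\psi((\cdot-z)/h)$. By (L1), the inner part gives the right side. The outer part splits into pieces supported in squares where $\ell=0$, so it is negligible by (L1) and (L2).

A *moment of degree $k$* is a number $J(\ell;P)$, where $P$ is a tuple of homogeneous polynomials whose degrees sum to $k$. We require their coefficients to have modulus at most $1$, and all but the first polynomial to be harmonic. For bounded $z$ and $h$, multilinearity gives

$$
J(\ell;P^{z,h})=h^kJ(\ell;P)+\text{a bounded combination of moments of degree}<k.\tag{11}
$$

**Step 3: moments of degree 0 and 1 are negligible.** Let $\ell$ be an admissible atom and $h=L^{-p}$. Define

$$
\ell^\#=\sum_z\ell\big((\cdot-z)/h\big),\qquad z\in4h\mathbb Z^2\cap Q(0,\tfrac12).
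$$

This is again an admissible atom. It consists of $N\ge ch^{-2}$ copies, separated by gaps of width at least $2h$.

Treat $k=0$ first and then $k=1$. By (L3), (10) and (11),

$$
J(\ell^\#;P)\approx\sum_zJ(\ell;P^{z,h})\approx Nh^kJ(\ell;P).
$$

The left side is bounded by (9). Thus $|J(\ell;P)|\le Ch^{2-k}+\eta$. As $p$ is arbitrary, $J(\ell;P)\approx0$.

**Step 4: changing the medium on a set.** Let $\mu(K)$ be the supremum of the absolute values of degree-two moments, over atoms with $\|\nabla\ell\|_\infty\le K$. It is nondecreasing in $K$, and bounded by (9).

Let $\ell,\ell'$ be coefficients on $Q$ with gradients at most $K$, where $K/M$ is moderate. Let $h\le1/20$ have moderate reciprocal. Assume that $\operatorname{supp}(\ell-\ell')$ has distance at least $20h$ from $\partial Q$, and let $U$ be its $3h$-neighborhood. If all entries of the probe $f$ are bounded in $C^3(Q)$, we claim that

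$$
|R_Q(\ell;f)-R_Q(\ell';f)|\le C|U|\big(\mu(K+C)+h\big)+\eta .\tag{12}
$$

Take a standard partition of unity subordinate to the squares $Q(z,h)$, $z\in h\mathbb Z^2$. List the members whose supports meet $\operatorname{supp}(\ell-\ell')$ as $\chi_1,\dots,\chi_N$, with centers $z_j$. Then $Nh^2\le|U|$. The coefficients

$$
\ell_j=\ell'+(\chi_1+\dots+\chi_j)(\ell-\ell')
$$

run from $\ell'$ to $\ell$. They satisfy $|\ell_j|\le1$ and $|\nabla\ell_j|\le K+C/h$.

Let $\zeta_j$ be a standard cutoff equal to $1$ on $Q(z_j,2h)$ and supported in $Q(z_j,3h)$. On a square of side $h$, either $\zeta_j=1$ or $\ell_j=\ell_{j-1}$. So (L3) gives

$$
R_Q(\ell_j;f)-R_Q(\ell_{j-1};f)\approx R_Q(\zeta_j\ell_j;f)-R_Q(\zeta_j\ell_{j-1};f).
$$

By (10), each term on the right is, up to a negligible error, $J(\tilde\ell;f^{z_j,3h})$ for an atom $\tilde\ell$ with gradient at most $K+C$.

Taylor's theorem writes each entry of $f^{z_j,3h}$ as

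$$
P_0+hP_1+h^2P_2+h^3P_* .
$$

Here $P_k$ is homogeneous of degree $k$ with bounded coefficients, and $P_*$ is bounded in $C^2(Q(0,4))$. For a harmonic entry, all four terms are harmonic.

Now expand $J$ multilinearly. Terms of order $h^0$ and $h^1$ are negligible by Step 3. Terms of order $h^2$ contribute at most $Ch^2\mu(K+C)$. All other terms contribute at most $Ch^3$, by (9). Summing over $j$ proves (12).

**Step 5: moments of degree 2 are negligible.** Fix $q\ge0$, and put $K_0=ML^q$ and $h=L^{-p}$. Let $\ell$ be an atom with gradient at most $K\le K_0$, and let $P$ have degree two.

Choose a smooth $\omega$ with values in $[0,1]$ and $|\nabla\omega|\le C/h$. Let it vanish within distance $h$ of the coordinate axes, and equal $1$ at distance at least $2h$ from both. In (12) for the pair $\ell,\omega\ell$, we have $|U|\le Ch$. Since $\mu$ is bounded,

$$
|J(\ell;P)-J(\omega\ell;P)|\le Ch+\eta .
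$$

The function $\omega\ell$ is a sum of four pieces $\ell_z$, supported in $Q(z,\frac12)$ for $z\in\{\pm\frac12\}^2$ and separated by gaps of width at least $2h$. Also $\psi=1$ on each $Q(z,\frac32)$. So (L3), (10), (11) and Step 3 give

$$
J(\omega\ell;P)\approx\frac14\sum_zJ\big(\ell_z^{\,z,1/2};P\big).
$$

The right side is an average of four moments of degree two, so the error is not amplified from one scale to the next. The four atoms have gradient at most $K/2+C/h$. Consequently

$$
\mu(K)\le\mu(K/2+C/h)+Ch+\eta\qquad(K\le K_0),
$$

with one negligible $\eta$ for all such $K$.

Starting at $K_0$, iterate this inequality $\lceil\log_2K_0\rceil=O(L)$ times. For large $\nu$ the arguments stay below $K_0$, and they end below $1+2C/h$. That number is moderate, so $\mu$ is negligible there by (L2). Hence

$$
\mu(K_0)\le CL^{1-p}+\eta .
$$

As $p$ is arbitrary, $\mu(ML^q)\approx0$ for every $q$.

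**Step 6: conclusion.** Let $\ell,v,\varphi$ be as in the lemma, with $\varphi$ supported in $\{\rho\ge s\}$ and $1/s$ moderate. Put $f=(\varphi,v)$ and $Q=\{\rho\ge s/4\}$. Interior estimates for harmonic functions show that all entries of $f$ have moderate $C^3(Q)$ norms.

Take a standard cutoff $\zeta$ equal to $1$ on $\{\rho\ge3s/4\}$ and $0$ on $\{\rho\le s/2\}$. Applying (L1) twice, through the square $\{\rho\ge3s/4\}$, gives $R_\Omega(\ell;f)\approx R_Q(\zeta\ell;f)$.

Normalize the entries of $f$ and apply (12) to the pair $\zeta\ell,0$, with $h=L^{-p}$ and $p$ large. By Step 5 and (L2),

$$
|R_\Omega(\ell;f)|\le CL^{q'-p}+\eta ,
$$

where $q'$ does not depend on $p$. Therefore $\int F(\ell;v)\Delta\varphi=R_\Omega(\ell;f)\approx0$. ∎
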